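# ON POINTWISE STABILITY OF SMOOTHING SPLINES WITH ARBITRARY SAMPLING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Every finite set of design points on an interval carries explicit positive weights for which the weighted smoothing spline is stable in the maximum norm over the design points. The constant depends only on the order of the penalty, and neither on the design nor on the smoothing parameter. The same weights give at the design points the error bound known for uniform grids. Both bounds extend to the whole interval if the gaps are short enough in terms of the order and the smoothing parameter. For prescribed weights, or any design measure, we bound the supremum over all smoothing parameters in mean square. Almost everywhere convergence follows for square integrable data. For penalties of order at least two, the exponent two cannot be lowered.*

**Résumé.** — *Tout ensemble fini de points d'un intervalle porte des poids pour lesquels les splines de lissage sont stables en norme du maximum en ces points, avec une constante qui ne dépend que de l'ordre. Pour des poids imposés, on démontre une inégalité maximale en moyenne quadratique.*

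## 1. INTRODUCTION

Let $0=x_0<x_1<\dots<x_{n-1}=1$ be design points, with data $d_i$ and positive weights $W_i$ of sum one. For $\lambda>0$ and an integer $1\le m\le n$, the smoothing spline $s$ of degree $2m-1$ minimizes

$$\sum_{i}W_i\,(s(x_i)-d_i)^2+\lambda\int_0^1 (s^{(m)})^2\,dx .\tag{1.1}$$

Anderssen, de Hoog and Wahlbin [1] took $m=2$, $W_i=1/n$, and asked for which designs

$$\|s\|_\infty\le C\,|d|_\infty ,\qquad |d|_\infty=\max_i|d_i| .\tag{1.2}$$

From the decay of the energy of the Green's function they obtained (1.2) for three families of meshes, and they reported that a useful wider class had eluded them. For nearly regular meshes and $d_i=D(x_i)$ they also proved the case $m=2$ of

$$\|s-D\|_\infty\le C\lambda^{1/2}\|D^{(m)}\|_\infty .\tag{1.3}$$

They mentioned other orders and other weights without pursuing them.

With equal weights, stability can fail even at the design points. Put $k$ points very close to each of $0$ and $k^{-1/2}$, with data $-1$ and $1$ respectively, and one point at $1$ with datum $0$. As $\lambda\to\infty$ the cubic spline tends to the least squares line, whose value at $1$ is about $\frac23k^{1/2}$.

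Our first result is that the weights are the only obstruction at the design points. *Every design carries weights, independent of $m$ and $\lambda$, for which (1.2) and (1.3) hold at the design points, for all $m$ and $\lambda$, with $C$ depending only on $m$* (Theorem 4.1). The estimates hold on all of $[0,1]$ if the largest gap $\bar h$ satisfies $\bar h\le1/(4m)$ and $\bar h^{2m}\le\lambda$. Some restriction is needed between the design points. Whatever the weights, $s$ tends to the interpolant as $\lambda\to0$, and cubic interpolation at $\{0,\varepsilon,1\}$ is unstable as $\varepsilon\to0$.

Our second result says what survives when the weights cannot be chosen. *For every design and all weights,*

$$\sum_i W_i\,\sup_{\lambda>0}s(x_i)^2\le C\sum_iW_i\,d_i^2,\tag{1.4}$$

*again with $C$ depending only on $m$* (Theorem 5.1). The same holds for an arbitrary design measure, and gives almost everywhere convergence for square integrable data as $\lambda\to0$. For $m\ge2$, such convergence can fail for data with all moments of order less than two (Theorem 6.1).

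The pointwise theory of Silverman [15], Nychka [11] and Eggermont and LaRiccia [5] rests on a design density bounded away from zero. The weights used by Davies and Meise [3] depend on the data and serve local adaptation. Distribution-free almost everywhere convergence is classical for local averages (Devroye [4]), and for $m=1$ the inequality (1.4) belongs to the maximal theory of positive semigroups (Stein [16]). For $m\ge2$ the Green's function changes sign, and Theorem 6.1 shows that (1.4) depends on the resulting cancellation. Passenbrunner and Shadrin [12] treat almost everywhere convergence of spline projections for Lebesgue measure. We know of no published form of either result for arbitrary designs and orders.

Several ideas are borrowed. The weights come from a dyadic version of the construction of Vol'berg and Konyagin [17]. The one deep result that we quote is Shadrin's theorem [14]. We transfer it to (1.1) by writing the smoothing spline as an average of interpolants, a principle going back to Jacobi [8] and developed for penalized regression in [6, 13]. The auxiliary parameter in Section 5, and its removal through a rational function, follow Culiuc and Treil [2] and Nazarov, Pisier, Treil and Volberg [10].

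We now fix notation. Let $\mu$ be a probability measure on $[0,1]$ with at least $m$ points in its support. In Sections 2–4 it is $\sum W_i\delta_{x_i}$. Write

$$\langle v,w\rangle=\int vw\,d\mu,\quad |v|_\mu^2=\langle v,v\rangle,\quad (v,w)=\int_{\mathbb R}vw\,dx,\quad \|v\|^2=(v,v).$$

The norms of $L^1(I)$ and $L^\infty(I)$ are $\|\cdot\|_{1,I}$ and $\|\cdot\|_{\infty,I}$, with $I$ omitted when it is $[0,1]$. Let $\mathcal P$ be the polynomials of degree less than $m$, and $\mathcal H$ the functions in $H^m_{\rm loc}(\mathbb R)$ with $v^{(m)}\in L^2(\mathbb R)$. The spline $s=S_\lambda d$ and the Green's function $g=g_\lambda(x,\cdot)$, $x\in[0,1]$, are defined by

$$\langle s,v\rangle+\lambda(s^{(m)},v^{(m)})=\langle d,v\rangle,\qquad \langle g,v\rangle+\lambda(g^{(m)},v^{(m)})=v(x),\qquad v\in\mathcal H.\tag{1.5}$$

Both $s^{(m)}$ and $g^{(m)}$ vanish outside $[0,1]$, so this agrees with (1.1). Functions $D$ on $[0,1]$ are extended with $D^{(m)}=0$ outside. By (1.5),

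$$s(x)=\langle d,g\rangle,\qquad D(x)-S_\lambda D(x)=\lambda(g^{(m)},D^{(m)}).\tag{1.6}$$

If $v\in\mathcal H$ has $m$ zeros, counted with multiplicity, in an interval $I$, then Rolle's theorem gives

$$\|v^{(l)}\|_{\infty,I}\le|I|^{m-1-l}\|v^{(m)}\|_{1,I},\qquad 0\le l<m.\tag{1.7}$$

Positive constants $c,C$ depend only on $m$, and in Section 3 on the constant $A$ of (H) below. A cut-off function takes values in $[0,1]$, is smooth, and has the derivative bounds given by scaling.

Section 2 constructs the weights, Section 3 estimates the Green's function, and Section 4 draws the conclusions. Section 5 proves (1.4), and Section 6 contains the counterexample.

## 2. CONSTRUCTING THE WEIGHTS

Let $B(x,r)=[x-r,x+r]$. We want the mass around a design point to grow at most linearly:

$$\mu(B(x,R))\le A\,\frac Rr\,\mu(B(x,r))\qquad\text{for all design points $x$ and }0<r\le R.\tag{H}$$

Bisect $[0,1]$ repeatedly into dyadic cells, which are half-open except for the last one of each level. Call a cell *occupied* if it contains a design point. Starting from $w([0,1])=1$, we give masses $w$ to the occupied cells, one level at a time, in two steps.

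1. The mass of each cell is shared equally among its one or two occupied children.
2. If two adjacent occupied children with different parents now have masses in a ratio exceeding $2$, mass is moved from the heavier to the lighter until the ratio is $2$.

A child has at most one neighbour with a different parent, so the transfers do not interfere. We claim that

$$\tfrac12w(P)\le w(Q)\le w(P)\ \text{ for an occupied child $Q$ of $P$},\tag{2.1}$$

and that adjacent occupied cells of one level have masses in a ratio of at most $2$.

Assume the latter for the parents. After step 1, (2.1) holds. Suppose that step 2 moves mass from $Q\subset P$ to $Q'\subset P'$. Then $w(Q)$ decreases and $w(Q')$ increases, and afterwards

$$w(Q)=2w(Q')\ge w(P')\ge\tfrac12w(P),\qquad w(Q')=\tfrac12w(Q)\le\tfrac12w(P)\le w(P').$$

So (2.1) persists. The ratio bound follows from (2.1) for siblings and from step 2 for other neighbours.

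Eventually the design points lie in distinct, nonadjacent cells, and nothing changes any more. We define $W_i$ as the final mass of the cell containing $x_i$.

At each level, mass moves by at most one cell. Summing a geometric series, we see that the mass once held by a cell ends in that cell or in its two neighbours. Let $Q_\ell$ be the cell of length $\ell$ containing the design point $x$. It follows that

$$w(Q_\ell)\le\mu(B(x,2\ell)),\qquad \mu(B(x,\ell))\le13\,w(Q_\ell).$$

For the second bound, note that $B(x,\ell)$ meets only $Q_\ell$ and its neighbours. A cell at the next remove contributes only if the neighbour in between is occupied, and $13=1+2\cdot2+2\cdot4$.

Given $r\le R\le1$, choose dyadic lengths $\ell\in(r/4,r/2]$ and $L\in[R,2R)$. By (2.1),

$$\mu(B(x,R))\le13\,w(Q_L)\le13\,\frac L\ell\,w(Q_\ell)\le104\,\frac Rr\,\mu(B(x,r)).$$

Radii above $1$ give nothing new. Finally, all cells longer than $\bar h=\max(x_{i+1}-x_i)$ are occupied. Such a cell has $w(Q)=|Q|$, and hence $\mu(Q)\le3|Q|$. We have proved the following.

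**PROPOSITION 2.1.** *For every design, the weights just constructed are positive, have sum one, and satisfy (H) with $A=104$. Moreover, $\mu(I)\le C|I|$ for every interval $I$ with $|I|\ge\bar h$.* □

## 3. INTEGRAL ESTIMATES FOR THE GREEN'S FUNCTION

By (1.6), stability and convergence at a design point amount to bounds for $\int|g|\,d\mu$ and $\|g^{(m)}\|_1$. We derive them from (H), and collect the result in Theorem 3.1. The first lemma holds for all weights; its proof is postponed to the end of the argument.

**LEMMA 3.1.** *For every design, all positive weights and all $\lambda>0$, we have $\|(S_\lambda D)^{(m)}\|_\infty\le C\|D^{(m)}\|_\infty$, with $C$ depending only on $m$.*

Assume (H) and fix a design point $x$. Write $B(r)=B(x,r)$ and $V(r)=\mu(B(r))$. The local bandwidth $h$ is the least $r$ with $V(r)r^{2m-1}\ge\lambda$. Comparison with $r=h/2$ gives

$$\lambda\le V(h)\,h^{2m-1}\le C\lambda.\tag{3.1}$$

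Applying (H) at another design point $y$, with $r=|y-x|$, we also have

$$\mu(B(y,r/4))\ge c\,\mu(B(y,2r))\ge c\,V(r).\tag{3.2}$$

**LEMMA 3.2.** *For $v\in\mathcal H$,*

$$v(x)^2\le\frac{C}{V(h)}\int_{B(2h)}v^2\,d\mu+Ch^{2m-2}\|v^{(m)}\|_{1,B(2h)}^2 .\tag{3.3}$$

*Proof.* By Taylor's formula at $x$ and (H), it suffices to treat a nonzero $v\in\mathcal P$. Let $\sigma_1$ be the largest distance from $x$ to a design point in $B(h)$. As long as $\sigma_j>0$, let $\sigma_{j+1}$ be the largest distance to a design point in $B(\sigma_j/4)$. Then $V(\sigma_1)=V(h)$ and $V(\sigma_{j+1})=V(\sigma_j/4)\ge cV(\sigma_j)$.

If $\sigma_j=0$ for some $j\le m$, then $\mu(\{x\})\ge cV(h)$ and we are done. Otherwise take design points $y_j$ with $|y_j-x|=\sigma_j$, for $1\le j\le m$. The complex discs $|z-y_j|<\sigma_j/2$ are disjoint, so one of them contains no root of $v$. For that $j$, every $y\in B(y_j,\sigma_j/4)$ and every root $z$ satisfy

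$$|x-z|\le|y-z|+\tfrac54\sigma_j\le6|y-z|.$$

Hence $|v(y)|\ge6^{1-m}|v(x)|$ on $B(y_j,\sigma_j/4)$. This interval lies in $B(2h)$, and its mass is at least $cV(h)$ by (3.2). □

Let $\mathcal E^2=|g|_\mu^2+\lambda\|g^{(m)}\|^2$ be the total energy. By (1.5), $\mathcal E^2=g(x)$. By (3.3) and (3.1), $g(x)^2\le C\mathcal E^2/V(h)$. Therefore

$$\mathcal E^2\le C/V(h).\tag{3.4}$$

Call design points $y_1,y_2,\dots$ a *chain* if their distances $r_j=|y_j-x|$ satisfy $r_1>h$ and $r_{j+1}>4r_j$. Put $J_j=B(y_j,r_j/2)$. These intervals do not contain $x$.

**LEMMA 3.3.** *Let $y_1,\dots,y_m$ be a chain, let $R\ge r_m$, and let $I$ be an interval of length at most $10R$ containing $J_1,\dots,J_m$. Suppose that $v\in\mathcal H$ and $w\in L^2(\mathbb R)$ satisfy $\langle v,\varphi\rangle=\lambda(w,\varphi^{(m)})$ for all smooth $\varphi$ supported in one of the $J_j$. Then*

$$\|v^{(l)}\|_{\infty,I}\le CR^{m-1-l}\big(\|v^{(m)}\|_{1,I}+\|w\|_{1,I}\big),\qquad0\le l<m.$$

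*Proof.* Let $\varphi_j$ be a cut-off function supported in $J_j$ and equal to one on $B(y_j,r_j/4)$. By (3.2) and (3.1),

$$\langle1,\varphi_j\rangle\ge c\lambda r_j^{1-2m},\qquad\text{while}\qquad|\langle v,\varphi_j\rangle|\le C\lambda r_j^{-m}\|w\|_{1,I}.$$

By the mean value theorem there are points $t_j\in J_j$ with $|v(t_j)|\le Cr_j^{m-1}\|w\|_{1,I}$. They satisfy $|t_i-t_j|\ge\max(r_i,r_j)/8$ for $i\ne j$. So the $l$-th derivative of the Lagrange basis polynomial belonging to $t_j$ is at most $CR^{m-1-l}r_j^{1-m}$ on $I$. This bounds the interpolant $p\in\mathcal P$ of $v$ at the $t_j$. For $v-p$ use (1.7). □

Now build a chain greedily. Put $r_0=h$, and let $y_{j+1}$ be a design point nearest to $x$ among those at distance greater than $4r_j$. Every design point in $B(r_{j+1}/2)$ lies in $B(4r_j)$, so that

$$V(4r_{j+1})\le8A\,V(r_{j+1}/2)\le8A\,V(4r_j).\tag{3.5}$$

Suppose first that this chain has fewer than $m$ points. Then $V(h)\ge c$ by (3.5), and $\mathcal E\le C$ by (3.4). The Cauchy–Schwarz inequality gives

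$$\int|g|\,d\mu\le C,\qquad\lambda\|g^{(m)}\|_1\le C\lambda^{1/2}.\tag{3.6}$$

It remains to prove (3.6) when the chain has at least $m$ points. Put $\rho=r_m$ and $\kappa=V(h)/\rho$. By (3.5) and (H),

$$V(4\rho)\le CV(h),\qquad V(R)\le C\kappa R\quad\text{for }R\ge\rho.\tag{3.7}$$

Since $\rho\le1$ and $V(1)=1$, this also gives $\kappa\ge c$.

*The derivative of $g$.* Choose $D$ with $D^{(m)}=\operatorname{sign}g^{(m)}$, and put $s=S_\lambda D$, $e=D-s$. By (1.6), $e(x)=\lambda\|g^{(m)}\|_1$. By Lemma 3.1, $|s^{(m)}|$ and $|e^{(m)}|$ are at most $C$. By (1.5),

$$\langle e,\varphi\rangle=\lambda(s^{(m)},\varphi^{(m)})\qquad\text{for all }\varphi\in\mathcal H.$$

Lemma 3.3, with $I=B(2\rho)$, therefore shows that $|e^{(l)}|\le C\rho^{m-l}$ on $B(2\rho)$ for $0\le l\le m$. Take $\varphi=\chi e$, where the cut-off function $\chi$ is one on $B(\rho)$ and is supported in $B(2\rho)$. We obtain

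$$\int_{B(\rho)}e^2\,d\mu\le C\lambda\rho.$$

Since $2h\le\rho$, (3.3) and (3.1) yield $e(x)^2\le C\lambda\rho/V(h)+Ch^{2m}\le C\lambda/\kappa$. Thus

$$\|g^{(m)}\|_1\le C(\lambda\kappa)^{-1/2}.\tag{3.8}$$

As $\kappa\ge c$, this proves the second half of (3.6).

*The function $g$ itself.* By (3.4) and (3.7),

$$\int_{B(4\rho)}|g|\,d\mu\le V(4\rho)^{1/2}\mathcal E\le C.$$

We estimate the contribution from the right of $B(4\rho)$; the left is symmetric. Put $R_0=\rho$. Let $z_{j+1}$ be the first design point to the right of $x+4R_j$, and let $R_{j+1}=z_{j+1}-x$. The design points in question are covered by the intervals $K_j=[x+R_j,x+4R_j]$, $j\ge1$. Set

$$I_j=\begin{cases}B(5R_j),&j<m,\\ [\,x+\tfrac12R_{j-m+1},\ x+5R_j\,],&j\ge m,\end{cases}\qquad N_j=\|g^{(m)}\|_{1,I_j}.$$

Because $R_{j+1}>4R_j$, no point lies in more than $2m$ of the $I_j$.

Apply Lemma 3.3 with $v=g$ and $w=-g^{(m)}$. Use the chain $y_1,\dots,y_m$ if $j<m$, and the chain $z_{j-m+1},\dots,z_j$ otherwise. This gives

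$$\|g^{(l)}\|_{\infty,I_j}\le CR_j^{m-1-l}N_j,\qquad0\le l<m.$$

Let the cut-off function $\chi$ be one on $K_j$ and be supported in $[x+R_j/2,x+5R_j]\subset I_j$. Taking $v=\chi g$ in (1.5), we find

$$\int\chi g^2\,d\mu+\lambda\int\chi\,(g^{(m)})^2dx=-\lambda\sum_{l<m}\binom ml\big(g^{(m)},\chi^{(m-l)}g^{(l)}\big)\le\frac{C\lambda N_j^2}{R_j}.$$

Hence, by (3.7),

$$\int_{K_j}|g|\,d\mu\le C\Big(\frac{\lambda V(4R_j)}{R_j}\Big)^{1/2}N_j\le C(\lambda\kappa)^{1/2}N_j .$$

By (3.8), the sum over $j$ is at most $C(\lambda\kappa)^{1/2}\|g^{(m)}\|_1\le C$. This completes the proof of (3.6), apart from the postponed lemma.

*Proof of Lemma 3.1.* For disjoint sets $Y,F$ of design points with $\#(Y\cup F)\ge m$, let $s_{Y,F}$ minimize

$$\sum_{x_j\in F}W_j\,(v(x_j)-D(x_j))^2+\lambda\|v^{(m)}\|^2$$

among the $v\in\mathcal H$ with $v=D$ on $Y$. We show by induction on $\#F$ that $s_{Y,F}$ is a convex combination of functions $s_{Y',\emptyset}$.

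If $\#(Y\cup F)=m$, then $s_{Y,F}$ is the interpolating polynomial $s_{Y\cup F,\emptyset}$. Otherwise pick $x_i\in F$ and put $F'=F\setminus\{x_i\}$, $s_0=s_{Y,F'}$, $s_1=s_{Y\cup\{x_i\},F'}$. The form $\sum_{F'}W_jv(x_j)^2+\lambda\|v^{(m)}\|^2$ makes $\{v\in\mathcal H:v|_Y=0\}$ a Hilbert space. Let $k$ represent evaluation at $x_i$ in this space, and put $\delta=D(x_i)-s_0(x_i)$. Then

$$s_1=s_0+\frac{\delta}{k(x_i)}\,k,\qquad s_{Y,F}=s_0+\frac{W_i\,\delta}{1+W_ik(x_i)}\,k .$$

So $s_{Y,F}$ lies on the segment from $s_0$ to $s_1$, which completes the induction.

It thus suffices to treat the natural spline interpolant $s_{Y,\emptyset}$. Its $m$-th derivative is the $L^2(\mathbb R)$ projection of $D^{(m)}$ onto the compactly supported splines of degree $m-1$ with simple knots $Y$.

Shadrin's theorem [14] is the following statement: *for any partition of a compact interval, the $L^2$ projection onto the $C^{m-2}$ splines of degree $m-1$ has $L^\infty$ norm at most $c_m$, where $c_m$ depends only on $m$.* Apply it on $[-T,T]$ with interior knots $Y$. The projections of $D^{(m)}$ are bounded by $c_m\|D^{(m)}\|_\infty$, and they are bounded in $L^2$ uniformly in $T$. As $T\to\infty$, a subsequence converges locally uniformly to a spline $\sigma$ with knots $Y$. Being square integrable, $\sigma$ has compact support. Also $D^{(m)}-\sigma$ is orthogonal to all compactly supported splines with these knots. Hence $\sigma=s_{Y,\emptyset}^{(m)}$, and the lemma follows. □

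**THEOREM 3.1.** *Suppose that the design and the weights satisfy (H). Then for all $m\le n$, all $\lambda>0$ and every design point $x$, the Green's function centered at $x$ satisfies*

$$\int|g|\,d\mu\le C,\qquad\|g^{(m)}\|_1\le C\lambda^{-1/2},$$

*where $C$ depends only on $m$ and $A$.* □

*Remark 3.1.* The argument sums over an unlimited number of scales. This is possible because the linear growth in (H) cancels exactly the factor $1/R_j$ in the local energy, leaving the $L^1$ norm that Shadrin's theorem controls. □

## 4. APPLICATIONS TO POINTWISE STABILITY AND CONVERGENCE

Take the weights of Section 2. By (1.6), Theorem 3.1 gives (1.2) and (1.3) at the design points. To pass to any $y\in[0,1]$, assume that $\bar h\le1/(4m)$. Then $y$ lies in an interval $I\subset[0,1]$ of length $4m\bar h$, and $I$ contains $2m$ design points at mutual distances at least $\bar h$.

For the error $e=D-S_\lambda D$, interpolate at $m$ of these points. By (1.7) and Lemma 3.1,

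$$|e(y)|\le C\max_i|e(x_i)|+C\bar h^m\|D^{(m)}\|_\infty .$$

For stability, (1.5) says that $(-1)^m\lambda s^{(2m)}=(d-s)\mu$. Suppose that $\lambda\ge\bar h^{2m}$. By Proposition 2.1 and stability at the design points, the variation of $s^{(2m-1)}$ on $I$ is at most

$$C\lambda^{-1}\bar h\,|d|_\infty\le C\bar h^{1-2m}|d|_\infty.$$

So on $I$ the spline is within $C|d|_\infty$ of a polynomial of degree at most $2m-1$. That polynomial is bounded by $C|d|_\infty$ at the $2m$ separated points, and hence on $I$. We arrive at our first main result.

**THEOREM 4.1.** *Give an arbitrary design $0=x_0<\dots<x_{n-1}=1$ the weights of Section 2. For every $m\le n$, every $\lambda>0$, all data $d$ and all $D$ with bounded $m$-th derivative,*

$$\max_i|S_\lambda d(x_i)|\le C|d|_\infty,\qquad\max_i|S_\lambda D(x_i)-D(x_i)|\le C\lambda^{1/2}\|D^{(m)}\|_\infty .$$

*If $\bar h\le1/(4m)$, then*

$$\|S_\lambda D-D\|_\infty\le C(\lambda^{1/2}+\bar h^m)\|D^{(m)}\|_\infty .$$

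*If in addition $\lambda\ge\bar h^{2m}$, then $\|S_\lambda d\|_\infty\le C|d|_\infty$. The constant $C$ depends only on $m$.* □

*Remark 4.1.* Approximate a continuous $D$ by smooth functions and use the first two bounds. It follows that $\max_i|S_\lambda D(x_i)-D(x_i)|\to0$ as $\lambda\to0$, uniformly over all designs with these weights. Data errors of size at most $\delta$ add at most $C\delta$. □

*Remark 4.2.* The first two bounds hold for any weights satisfying (H), with $C=C(m,A)$. For equal weights, (H) is a condition on the design alone, which requires no limiting distribution and allows gaps of all sizes. □

## 5. STABILITY WHEN THE WEIGHTS ARE PRESCRIBED

Now $\mu$ is any probability measure on $[0,1]$ with at least $m$ points in its support, and $d\in L^2(\mu)$. Our goal is Theorem 5.1. The plan is to increase the weights on certain sets, prove an easy estimate for the modified splines, and then undo the modification.

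### 5.1. An estimate for modified weights

Let $\lambda_k=2^{-k}$, with $k$ in a finite range of integers. Let $E_k$ be disjoint Borel sets, and put $F_k=\bigcup_{j\ge k}E_j$. For $0\le\tau\le1$, let $u_k^\tau$ maximize over $\mathcal H$ the functional

$$\Phi_k(v)=2\langle d,v\rangle-\int(1+\tau1_{F_k})\,v^2\,d\mu-\lambda_k\|v^{(m)}\|^2 .$$

Thus $u_k^0=S_{\lambda_k}d$. Each maximum lies between $0$ and $|d|_\mu^2$, and

$$\max\Phi_{k+1}\ge\Phi_{k+1}(u_k^\tau)=\max\Phi_k+\tau\int_{E_k}(u_k^\tau)^2d\mu+\tfrac12\lambda_k\|(u_k^\tau)^{(m)}\|^2 .$$

Summation gives

$$\tau\sum_k\int_{E_k}(u_k^\tau)^2d\mu+\tfrac12\sum_k\lambda_k\|(u_k^\tau)^{(m)}\|^2\le|d|_\mu^2 .\tag{5.1}$$

We need the first sum at $\tau=0$, where (5.1) says nothing about it. The next lemma closes this gap. In it we fix $k$ and drop it from the notation.

**LEMMA 5.1.** *Let $\tau_j=j/(2m)$. There is a function $\mathcal R\ge0$ such that, on $[0,1]$,*

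$$|u^0|\le C\sum_{j=1}^{2m}|u^{\tau_j}|+\mathcal R,\qquad\text{and}\qquad|\mathcal R|_\mu^2\le C\lambda\sum_{j=0}^{2m}\|(u^{\tau_j})^{(m)}\|^2 .$$

### 5.2. Proof of Lemma 5.1

Call a closed interval $I$ *full* if

$$\int_Ip^2\,d\mu\ge\lambda|I|^{1-2m}\|p\|_{\infty,I}^2\qquad\text{for all }p\in\mathcal P.$$

Very short intervals are not full, as $p=1$ shows. Very long intervals containing $[0,1]$ are full, since for them $\|p\|_{\infty,I}\le C_\mu|I|^{m-1}|p|_\mu$.

For a half-open dyadic interval $Q\subset\mathbb R$, let $aQ$ be the closed concentric interval of length $a|Q|$. Each point of $[0,1]$ lies in a largest dyadic $Q$ for which $3Q$ is not full. These intervals $Q$ are disjoint. The triple of the parent of $Q$ is full and is contained in $7Q$.

Fix such a $Q$. Rescale the variable so that $|Q|=1$, and multiply $\mu$ by a constant so that $\lambda=1$. This preserves fullness. Write

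$$u=u^\tau,\qquad\nu=(1+\tau1_F)\mu,\qquad\varepsilon=\|u^{(m)}\|_{1,9Q}.$$

Then $\mu\le\nu\le2\mu$, and

$$\int uv\,d\nu+(u^{(m)},v^{(m)})=\langle d,v\rangle,\qquad v\in\mathcal H.\tag{5.2}$$

Let the cut-off function $\chi_2$ be one on $7Q$ and be supported in $9Q$. Let $\chi_1$ be one on $Q$ and be supported in $3Q$. Define $p,t\in\mathcal P$ by requiring, for all $q\in\mathcal P$,

$$\int\chi_2\,pq\,d\nu=\langle d,\chi_2q\rangle,\qquad\int\chi_1\,tq\,d\nu+\int_Q(t-p)q\,dx=\langle d,\chi_1q\rangle.\tag{5.3}$$

The first system is nonsingular because fullness gives

$$\int\chi_2\,q^2\,d\nu\ge c\,\|q\|_{\infty,9Q}^2.\tag{5.4}$$

The second is nonsingular because of its Lebesgue term. We claim that

$$\int_Q(u-t)^2\,d\mu\le C\varepsilon^2.\tag{5.5}$$

*The outer fit $p$.* Let $p_*$ be the projection of $u$ onto $\mathcal P$ in $L^2(\chi_2\nu)$. Then $u-p_*$ has at least $m$ zeros in $9Q$. Otherwise some $q\in\mathcal P$ would make $(u-p_*)q$ positive off these zeros. This would contradict orthogonality, since by (5.4) the support of $\chi_2\nu$ has at least $m$ points. By (1.7), $\|u-p_*\|_{\infty,9Q}\le C\varepsilon$.

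For $q=p-p_*$, (5.2) and (5.3) give

$$\int\chi_2\,q^2\,d\nu=(u^{(m)},(\chi_2q)^{(m)})\le C\varepsilon\|q\|_{\infty,9Q}.$$

Together with (5.4), this shows that

$$\|u-p\|_{\infty,9Q}\le C\varepsilon.\tag{5.6}$$

*A comparison polynomial.* Since $3Q$ is not full, there is a $p_0\in\mathcal P$ with $\|p_0\|_{\infty,3Q}=1$ and $\int_{3Q}p_0^2\,d\mu\le1$. Let $z_1,\dots,z_r$, $r<m$, be its complex roots, and let $y_j$ be the point of $3Q$ nearest to $z_j$. For $y\in3Q$ we have $|y-y_j|\le\min(|y-z_j|,3)$. Hence

$$\frac{|y-z_j|}{\max_{3Q}|\cdot-z_j|}\ge\frac{|y-z_j|}{|y-z_j|+3}\ge\frac{|y-y_j|}{6}.$$

Multiplying these inequalities gives $|p_0(y)|\ge6^{-r}\prod_j|y-y_j|$.

Let $t_0\in\mathcal P$ interpolate $u$, in the Hermite sense, at $y_1,\dots,y_r$ and at $m-r$ further points of $3Q$. By (1.7), on $3Q$,

$$|u-t_0|\le\|(u-t_0)^{(r)}\|_{\infty,3Q}\prod_j|y-y_j|\le C\varepsilon|p_0|.$$

Consequently

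$$\|u-t_0\|_{\infty,3Q}^2+\int_{3Q}(u-t_0)^2\,d\nu\le C\varepsilon^2.\tag{5.7}$$

*The inner fit $t$.* For $q=t-t_0$, (5.2) and (5.3) give

$$\int\chi_1q^2\,d\nu+\int_Qq^2\,dx=\int\chi_1(u-t_0)q\,d\nu+(u^{(m)},(\chi_1q)^{(m)})+\int_Q(p-t_0)q\,dx .$$

By (5.6) and (5.7), the right side is at most $C\varepsilon$ times the square root of the left side. So the left side is at most $C\varepsilon^2$, and (5.5) follows from (5.7).

*Dependence on $\tau$.* Write $t=t^\tau$. In a basis of $\mathcal P$, the systems (5.3) read

$$(A_0+\tau A_1)p=b,\qquad(B_0+\tau B_1)t^\tau=b'+Gp .$$

Here $A_0$ and $B_0$ are positive definite, $0\le A_1\le A_0$ and $0\le B_1\le B_0$. None of the matrices, nor $b$ and $b'$, depends on $\tau$. Put

$$\Delta(\tau)=\frac{\det(A_0+\tau A_1)\,\det(B_0+\tau B_1)}{\det A_0\,\det B_0}.$$

Then $\Delta(0)=1$ and $1\le\Delta\le4^m$ on $[0,1]$. By Cramer's rule, $\Delta(\tau)t^\tau(y)$ is a polynomial in $\tau$ of degree at most $2m-1$. Its difference of order $2m$ therefore vanishes:

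$$t^0=\sum_{j=1}^{2m}(-1)^{j+1}\binom{2m}{j}\Delta(\tau_j)\,t^{\tau_j}.$$

This proves the pointwise inequality of the lemma, with $\mathcal R=C\sum_{j=0}^{2m}|u^{\tau_j}-t^{\tau_j}|$ on $Q$.

In the original variables, (5.5) becomes

$$\int_Q(u-t)^2\,d\mu\le C\lambda|Q|^{-1}\|u^{(m)}\|_{1,9Q}^2\le C\lambda\int_Q(Mu^{(m)})^2\,dx,$$

where $M$ is the Hardy–Littlewood maximal operator for Lebesgue measure. Sum over the disjoint $Q$ and use the boundedness of $M$ on $L^2(\mathbb R)$. □

### 5.3. The maximal inequality

Let $E_k$ be the set of points at which $k$ is the first index maximizing $|S_{\lambda_k}d|$. By Lemma 5.1 and (5.1),

$$\int\max_k(S_{\lambda_k}d)^2\,d\mu=\sum_k\int_{E_k}(u_k^0)^2\,d\mu\le C|d|_\mu^2 .\tag{5.8}$$

By monotone convergence, $k$ may run over all integers.

To fill in the other values of $\lambda$, subtract the equations (1.5) for two parameters $\lambda$ and $\Lambda$. This gives, in $\mathcal H$,

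$$S_\lambda d-S_\Lambda d=(1-\lambda/\Lambda)\,S_\lambda(I-S_\Lambda)d.\tag{5.9}$$

Hence $\lambda\,\partial_\lambda S_\lambda d=-S_\lambda(I-S_\lambda)d$. On $L^2(\mu)$ the operator $S_\lambda$ is self-adjoint, with $0\le S_\lambda\le I$. Therefore

$$\int_0^\infty|\lambda\,\partial_\lambda S_\lambda d|_\mu^2\,\frac{d\lambda}\lambda\le\int_0^\infty\langle S_\lambda(I-S_\lambda)d,d\rangle\frac{d\lambda}\lambda=-\int_0^\infty\partial_\lambda\langle S_\lambda d,d\rangle\,d\lambda\le|d|_\mu^2 .$$

For $\lambda_{k+1}\le\lambda\le\lambda_k$, the Cauchy–Schwarz inequality bounds $(S_\lambda d-S_{\lambda_k}d)^2$ pointwise by $\int_0^\infty(\lambda\,\partial_\lambda S_\lambda d)^2\,d\lambda/\lambda$. Thus (5.8) extends to all $\lambda>0$.

Finally, put $r=d-S_\Lambda d$. By (5.9), $|S_\lambda d-d|\le|r|+|S_\lambda r|$ for $\lambda\le\Lambda$, and the maximal inequality applies to $r$. Moreover, $|r|_\mu^2\le|v-d|_\mu^2+\Lambda\|v^{(m)}\|^2$ for every $v\in\mathcal H$. Since $\mathcal H$ is dense in $L^2(\mu)$, it follows that $|r|_\mu\to0$ as $\Lambda\to0$. This gives our second main result.

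**THEOREM 5.1.** *Let $\mu$ be any probability measure on $[0,1]$ with at least $m$ points in its support. For $d\in L^2(\mu)$ and $\Lambda>0$,*

$$\Big|\sup_{\lambda>0}|S_\lambda d|\,\Big|_\mu\le C|d|_\mu,\qquad\Big|\sup_{0<\lambda\le\Lambda}|S_\lambda d-d|\,\Big|_\mu\le C|S_\Lambda d-d|_\mu ,$$

*where $C$ depends only on $m$. In particular, $S_\lambda d\to d$ $\mu$-almost everywhere as $\lambda\to0$.* □

*Remark 5.1.* Take equal weights, any design, and any data. By Chebyshev's inequality, $|s(x_i)|\le K|d|_\infty$ holds simultaneously for all $\lambda$, except at a fraction $C/K^2$ of the design points. The exceptional points may depend on the data. □

## 6. THE EXPONENT TWO CANNOT BE LOWERED

Let $m\ge2$. For $d\in L^1(\mu)$, define $S_\lambda d(x)=\int g_\lambda(x,y)d(y)\,d\mu(y)$. We construct a measure by repeating the example of the introduction on infinitely many scales. A related phenomenon for matrix weights appears in [9].

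Fix $0<t_1<\dots<t_{m-1}<1$, and put $\omega(t)=\prod_i(t-t_i)$. For small $\varepsilon$, let $\nu_\varepsilon$ have mass $\varepsilon$ at $1$, and share the remaining mass equally among the points $t_i\pm\sqrt\varepsilon$. Let $k_\varepsilon$ be the kernel of the projection onto $\mathcal P$ in $L^2(\nu_\varepsilon)$.

As a basis of $\mathcal P$ take the Lagrange polynomials of degree $m-2$ for the $t_i$, together with $\omega/\sqrt\varepsilon$. As $\varepsilon\to0$, the Gram matrix tends to a diagonal matrix, with entries $1/(m-1)$ and a last entry $\gamma>0$. Hence

$$\sqrt\varepsilon\,k_\varepsilon(1,t_i\pm\sqrt\varepsilon)\to\pm\,\omega(1)\,\omega'(t_i)/\gamma\ne0 .$$

So there is an $\varepsilon_0\le1/2$ such that

$$|k_\varepsilon(1,t_i\pm\sqrt\varepsilon)|\ge c\,\varepsilon^{-1/2}\qquad\text{for all $i$ and }\varepsilon\le\varepsilon_0 .\tag{6.1}$$

Put $\varepsilon_k=\varepsilon_0/k$, and let $T_k$ be independent with laws $\nu_{\varepsilon_k}$. Let $\mu$ be the law of $\sum_{k\ge1}\ell_kT_k$. The $\ell_k$ are to decrease so fast that the sum lies in $[0,1]$ and determines its digits $T_k$.

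A *block* of level $k$ is a set on which $T_1,\dots,T_{k-1}$ are fixed. Define

$$K_k(x,y)=\frac{k_{\varepsilon_k}(T_k(x),T_k(y))}{\mu(J)}$$

if $x$ and $y$ lie in the same block $J$ of level $k$, and $K_k(x,y)=0$ otherwise. We claim that $\ell_k$ and $\lambda_k\to0$ can be chosen so that

$$|g_{\lambda_k}-K_k|\le1\qquad\text{on }\operatorname{supp}\mu\times\operatorname{supp}\mu .\tag{6.2}$$

Let $\ell_1,\dots,\ell_{k-1}$ be fixed. Consider the finite design obtained by truncating the sum after $k$ terms, with $\ell_k=\ell$ and $\lambda=\ell^{2m-3/2}$. Regard the data as indexed by the digits, and let $\ell\to0$.

- The penalty is at least a fixed multiple of $\ell^{-1/2}$ times the squared distance from the fitted values to the blockwise polynomials.
- Each blockwise polynomial extends, by means of cut-off functions independent of $\ell$, to a function with penalty $O(\lambda\ell^{2-2m})=O(\ell^{1/2})$.

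So the smoother tends to the projection with kernel $K_k$. Fix $\ell$ so small that the kernels differ by at most $1/2$.

For fixed $\lambda$, moving the mass by at most $\delta$ changes the bilinear form in (1.5) by $O(\delta)$, and the Green's function is Lipschitz in each variable. Thus (6.2) holds if the later $\ell_j$ are small enough. These requirements are met inductively.

Since $\sum\varepsilon_k=\infty$, almost every $x$ has $T_k(x)=1$ infinitely often. For those $k$, (6.1) and (6.2) give

$$\int|g_{\lambda_k}(x,y)|\,d\mu(y)\ge\tfrac c2\,\varepsilon_k^{-1/2}-1 .$$

Next, let $d_j=j\,\varepsilon_{k_j}^{-1/2}\,1_{\{T_{k_j}=1\}}$. Choose the subsequence $k_j$ so sparse that

$$\varepsilon_{k_j}\le2^{-j},\qquad\sup|K_{k_j}|\cdot\sum_{i>j}\|d_i\|_{L^1(\mu)}\le1 .$$

Then $d=\sum d_j$ belongs to $L^p(\mu)$ for every $p<2$. For almost every $x$, we have $d(x)<\infty$ and $T_{k_j}(x)\ne1$ for all large $j$. Apply the kernel $K_{k_j}$ to $d$ at such an $x$.

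- By (6.1), the term $d_j$ contributes at least $cj$ in modulus.
- The earlier terms are constant on blocks, so they are reproduced and contribute at most $d(x)$.
- The later terms contribute at most $1$.

With (6.2), we get $|S_{\lambda_{k_j}}d(x)|\ge cj-d(x)-1-\|d\|_{L^1(\mu)}$.

**THEOREM 6.1.** *For each $m\ge2$ there are a probability measure $\mu$ on $[0,1]$ and a function $d\in\bigcap_{1\le p<2}L^p(\mu)$ such that, for $\mu$-almost every $x$,*

$$\limsup_{\lambda\to0}\int|g_\lambda(x,y)|\,d\mu(y)=\infty,\qquad\limsup_{\lambda\to0}|S_\lambda d(x)|=\infty .\qquad\square$$

For this measure, the pointwise stability constants are unbounded at almost every point. Nevertheless, by Theorem 5.1, the smoothing splines of any fixed square integrable data converge almost everywhere.
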